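# A Skip Connection Makes ReLU Residual Units Learnable from Linearly Many Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many samples an efficient algorithm needs to learn the residual unit $y=B[(Ax)^++x]$, and whether the skip term changes the answer. Let $A\in\mathbb R^{d\times d}$ be well conditioned, with entries of any sign and diagonal bounded away from $-1$, and let $B$ have full column rank. We show that $d$ semidefinite programs recover the unit exactly from $O(d)$ samples, which is optimal. The input distribution may be unknown and asymmetric, provided it is concentrated, roughly centered and has a Gaussian component. On the same units, with Gaussian inputs, the linear program of Wang, He, Lyu and Cohen needs exponentially many samples.

We then delete the skip. For random orthogonal weights and $d^{3/2-\varepsilon}$ noiseless Gaussian samples, every polynomial predictor of degree $d^{o(1)}$ has vanishing correlation with the nonlinear part of the output, although exhaustive search succeeds with $O(d)$ samples. With the skip restored, degree 12 and $10d$ samples give constant correlation. In the low-degree model, the skip connection therefore closes a statistical–computational gap.

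## 1 Introduction

Skip connections are a standard part of neural architectures (He et al., 2016). Their benefit is usually explained through gradient descent: they keep gradients from vanishing and improve the loss landscape. Such explanations leave open whether a skip connection makes the learning problem itself easier.

Wang et al. (2022) studied the smallest model in which this can be asked, the two-layer residual unit
$$y=B\,[(Ax)^++x],\qquad A\in\mathbb R^{d\times d},\quad B\in\mathbb R^{m\times d}.\tag{1}$$
They observed that the skip breaks the permutation and scaling symmetries of the hidden neurons. For nonnegative $A$ they built a strongly consistent estimator from linear programs, and they left signed weights open.

The broken symmetry looks like a matter of bookkeeping, since the skip only adds a linear function to the output. We show that it has computational value. Each neuron satisfies a quadratic equation in $(x,y)$. Without the skip, a learner must separate these $d$ equations from their linear combinations. With the skip, the equation of neuron $j$ is the only one that contains the monomial $x_j^2$, so linear constraints single it out.

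### 1.1 Related Work

The closest work is Wang et al. (2022), whose estimator we examine in Section 3. For networks $B(Ax)^+$ with full-rank weights, Ge et al. (2019) recover the parameters from symmetric inputs, and Bakshi et al. (2019) recover them exactly from Gaussian inputs. Their sample bounds are polynomial, and neither paper gives a linear one. Wang, Hua, Candès and Pilanci (2022) obtain convex recovery with $n$ proportional to $d$ for planted networks with few neurons.

Known benefits of skip connections include convergence of SGD near the identity (Li and Yuan, 2017) and the removal of spurious stationary points (Drabik et al., 2026; Zimmermann et al., 2026). Allen-Zhu and Li (2019) separate residual networks from kernel methods. Our separation compares a teacher with the same teacher minus its skip, over all low-degree learners.

The quadratic encoding of a ReLU is familiar from verification (Raghunathan et al., 2018), and an averaged form underlies the neuron detector of Ge et al. Our program follows Chen et al. (2014), who solve two-component mixed regression by minimizing the nuclear norm of a lifted product of linear forms. Here $d$ such products vanish at once, and the lifted vector depends nonlinearly on the input. The analysis uses the cone argument of Recht et al. (2010) and the small-ball method (Mendelson, 2015; Kueng et al., 2017).

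Our lower bound is in the estimation framework of Schramm and Wein (2022). Dual certificates for that framework appear in Sohn and Wein (2025), and reductions to orthogonal invariants in Kunisky et al. (2024). Related barriers are known for tensor decomposition (Wein, 2023) and independent component analysis (Auddy and Yuan, 2023). We construct our certificate by expanding in means and covariances, a device from statistical physics (De Dominicis and Martin, 1964; Sessak and Monasson, 2009).

### 1.2 Main Results

**Exact recovery from $O(d)$ samples (Theorem 5.1).** A convex method with no initialization and no tuning parameter recovers both layers. It allows signed weights, and its sample size does not depend on the conditioning of $B$. No method can use fewer than $d$ samples.

**The role of the skip (Theorem 6.1).** Without the skip, the squared correlation of a degree-$D$ predictor with the nonlinear part of the output is at most $(2D)^{O(1)}n^{2/3}/d$. With the skip it can be made constant at $n=10d$.

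**Roadmap:** Section 3 shows that the existing linear program can need exponentially many samples. Section 4 designs our program, and Section 5 gives the full algorithm. Section 6 removes the skip. The longer proofs are in the appendices.

## 2 Preliminaries

**Notation.** We write $t^+=\max(t,0)$ and apply scalar functions entrywise. The rows of $A$ are $a_1,\dots,a_d$. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The samples $(x^{(i)},y^{(i)})$, $i\in[n]$, are i.i.d., and $\hat{\mathbb E}$ is their empirical average. Put
$$p=(Ax)^+,\qquad q=(-Ax)^+,\qquad \omega=(p,q)\in\mathbb R^{2d},\qquad s=p+x .$$
Standard facts about sub-Gaussian vectors are used as in Vershynin (2018).

**Models, Assumptions and Conditions.** Fix $K\ge2$. In Sections 3–5 and Appendix A, the constants $C,c>0$ depend only on $K$. Elsewhere they are absolute.

**Condition 2.1 (weights).** The singular values of $A$ lie in $[1/K,K]$, we have $|1+A_{jj}|\ge1/K$ for every $j$, and $B$ has full column rank.

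The diagonal requirement is automatic for nonnegative $A$. Without it the weights need not be identifiable: for a cyclic shift $\Pi$, the pairs $(2\Pi-I,\;B)$ and $(\Pi^\top/2-I,\;2B\Pi)$ compute the same function.

**Condition 2.2 (inputs).**

a) $x$ has the law of $x'+\xi/K$, where $\xi\sim N(0,I)$ is independent of $x'$.

b) Every 1-Lipschitz $f$ satisfies $\Pr(|f(x)-\mathbb Ef(x)|\ge t)\le2e^{-t^2/K^2}$ for all $t>0$.

c) $\|A\,\mathbb Ex\|_\infty\le K$.

Examples are centered Gaussians with well-conditioned covariance, and centered Lipschitz images of a Gaussian after Gaussian smoothing. The learner knows neither the distribution nor $K$.

## 3 Warm-Up: The Linear Program

For $m=d$, Wang et al. (2022) estimate $B^{-1}$ by any matrix $M$ satisfying $My^{(i)}\ge x^{(i)}$ for all $i$. On noiseless data their quadratic program has the same solutions.

**Proposition 3.1 (exponential sample size, LP).** *Assume Condition 2.1 and $x\sim N(0,I)$. The set of such $M$ is unbounded with probability at least $1-n\exp(-d/(16\pi K^4))$.*

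*Proof.* The function $x\mapsto\mathbf 1^\top s$ has mean at least $d/(K\sqrt{2\pi})$ and Lipschitz constant at most $2K\sqrt d$. By Gaussian concentration it is negative with probability at most $\exp(-d/(16\pi K^4))$. If it is nonnegative on every sample, then $(I+t\,e_1\mathbf 1^\top)B^{-1}$ is feasible for all $t\ge0$. ∎

This includes nonnegative weights such as permutation matrices. It is compatible with the finite-sample analysis of Wang et al., whose separability constant is exponentially small here.

## 4 Learning One Quadratic Form per Neuron

We first whiten the outputs. Choose $P\in\mathbb R^{d\times m}$ so that the vectors $Py^{(i)}$ have identity empirical covariance, and set $z=(x,Py)\in\mathbb R^{2d}$. We do not subtract the mean from $z$.

Since $x=A^{-1}(p-q)$ and $y=B(p+x)$, we have $z=T\omega$ for a matrix $T$. Lemma 4.3 shows that, with high probability, $P$ exists and $\|T\|,\|T^{-1}\|\le C$.

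### 4.1 Objective Design and Landscape

Let $r_j$ be row $j$ of $(PB)^{-1}$. Both $p_j$ and $q_j$ are linear forms in $z$:
$$p_j=r_j\cdot Py-x_j,\qquad q_j=r_j\cdot Py-x_j-a_j\cdot x .\tag{2}$$
Their product vanishes on every sample. By (2),
$$\text{the coefficient of }x_k^2\text{ in }p_jq_j\text{ is }(1+A_{jj})\,\delta_{jk}.\tag{3}$$
Without the skip, all these coefficients would be zero.

Define the symmetric rank-two matrix $Q_j$ by $z^\top Q_jz=p_jq_j/(1+A_{jj})$, as an identity of quadratic forms. Its first $d$ diagonal entries form the vector $e_j$.

For a symmetric matrix $G$ indexed by the coordinates of $\omega$, let $G^\circ$ be $G$ with its entries $(p_j,q_j)$ and $(q_j,p_j)$ set to zero for every $j$. The next lemma says, quantitatively, that the products $p_jq_j$ span all quadratic relations.

**Lemma 4.1 (no other relations).** *Let $\bar\omega=\omega-\mathbb E\omega$. Under Conditions 2.1 and 2.2:*

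a) *$\|v\cdot\bar\omega\|_{\psi_2}\le C\|v\|$ for all $v$;*

b) *$\operatorname{Cov}(\omega)\succeq cI$;*

c) *$\mathbb E(\omega^\top G\omega+\ell(\omega))^2\ge c\|G^\circ\|_F^2$ for all symmetric $G$ and affine $\ell$.*

The skip controls the entries that $G^\circ$ omits.

**Lemma 4.2 (the skip labels the relations).** *Suppose $\|T\|,\|T^{-1}\|\le C$. If $H$ is symmetric with $H_{kk}=0$ for $k\in[d]$, then $G=T^\top HT$ satisfies $\|H\|_F\le C\|G^\circ\|_F$.*

*Proof.* The matrix $G-G^\circ$ represents a form $\sum_jw_jp_jq_j$. Put $H'=T^{-\top}G^\circ T^{-1}$. By (3),
$$0=H_{kk}=H'_{kk}+w_k(1+A_{kk}).$$
Hence $\|w\|\le K\|H'\|_F\le C\|G^\circ\|_F$. This bounds $\|G\|_F$, and therefore $\|H\|_F$. ∎

For a fixed well-conditioned $T$, the risk $\mathbb E(z^\top Qz)^2$ is thus strongly convex on $\{Q:Q_{kk}=\delta_{jk},\ k\in[d]\}$, and its minimizer is $Q_j$.

### 4.2 The Empirical Problem Is a Semidefinite Program

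The risk has order $d^2$ unknowns, and each sample gives one equation. To work with $O(d)$ samples we use the low rank of $Q_j$:
$$\min_{Q=Q^\top}\|Q\|_*\quad\text{s.t.}\quad z^{(i)\top}Qz^{(i)}=0\ \ (i\in[n]),\qquad Q_{kk}=\delta_{jk}\ \ (k\in[d]).\tag{4}$$

**Lemma 4.3 (restricted lower bound).** *Assume Conditions 2.1 and 2.2, and let $n\ge Cd$. With probability at least $1-e^{-cn}$:*

a) *the empirical covariance of $\omega$ has spectrum in $[c,C]$, the matrix $P$ exists, and $\|T\|,\|T^{-1}\|\le C$;*

b) *$\hat{\mathbb E}|z^\top Hz|\ge c\|H\|_F$ for every symmetric $H$ with $H_{kk}=0$ for $k\in[d]$ and $\|H\|_*\le5\|H\|_F$.*

## 5 Full Algorithm and Analysis

**Algorithm 1. Learn a ReLU residual unit.**

1. Whiten the outputs and solve (4) for each $j\in[d]$.
2. Factor the $j$-th solution as a multiple of $\ell(z)\,(\ell(z)-\hat a_j\cdot x)$, where $\ell(z)$ has the form $r\cdot Py-x_j$ and is nonnegative on the sample. If there are two such factorizations, take the one with $\hat A_{jj}>0$.
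3. Solve the linear system $y^{(i)}=\hat B[(\hat Ax^{(i)})^++x^{(i)}]$ and return $(\hat A,\hat B)$.

The factorization in step 2 is read off the two nonzero eigenpairs.

**Theorem 5.1 (exact recovery).** *Assume Conditions 2.1 and 2.2, and let $n\ge Cd$. With probability at least $1-e^{-cn}$, the unique solution of (4) is $Q_j$ for every $j$, and Algorithm 1 returns a unit that equals (1) on all of $\mathbb R^d$. It returns $(A,B)$ itself unless some row is $a_j=\alpha e_j$ with $-1<\alpha<0$. For centered Gaussian inputs, $C$ and $1/c$ are polynomial in $K$.*

In the excepted case the function has more than one parametrization.

The order of the sample size is optimal. If $n<d$, then $B$ can be changed on the orthogonal complement of the vectors $s^{(i)}$ without changing the data.

The theorem is stated for exact solutions of the convex programs. Its proof also shows that any feasible point with objective within $\eta$ of the optimum is within $\eta$ of $Q_j$ in Frobenius norm. The program also tolerates noise of constant size in every coordinate.

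**Proposition 5.2 (stability).** *Under the same conditions, let $y=B[(Ax)^++x+\zeta]$, where $\zeta$ is centered, independent of $x$, and satisfies $\|v\cdot\zeta\|_{\psi_2}\le\sigma\|v\|$ with $\sigma\le1$. Replace the sample constraints in (4) by $\hat{\mathbb E}|z^\top Qz|\le\tau$, where $\tau\ge C\sigma$. If $n\ge Cd$, then with probability at least $1-e^{-cn}$ all minimizers satisfy $\|\hat Q_j-Q_j\|_F\le C\tau$.*

## 6 Removing the Skip

Let $A$ and $B$ be independent Haar orthogonal $d\times d$ matrices. Let $x^{(0)},\dots,x^{(n)}$ be independent standard Gaussian vectors, and put
$$y^{(i)}=B[(Ax^{(i)})^++\theta x^{(i)}],\qquad\theta\in\{0,1\}.$$
The learner sees samples $1,\dots,n$ and the test input $x^{(0)}$. Condition 2.1 holds with $K=2$ except with probability $de^{-d/8}$. So for $\theta=1$, Theorem 5.1 gives exact prediction from $O(d)$ samples.

Define
$$\psi(t)=\frac{|t|-\sqrt{2/\pi}}{\sqrt{1-2/\pi}},\qquad N=B\psi(Ax^{(0)}),\qquad \nu=\tfrac12\sqrt{1-2/\pi}.$$
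Then $y^{(0)}=y_{\rm aff}+\nu N$, where $y_{\rm aff}$ is the best affine approximation to the unit, evaluated at $x^{(0)}$. The nonlinear part $N$ is the same for both values of $\theta$, and $\mathbb E\|N\|^2=d$. Let
$$\operatorname{Corr}_D=\sup_F\frac{\mathbb E\langle F,N\rangle}{\sqrt{d\,\mathbb E\|F\|^2}},$$
where $F$ ranges over $\mathbb R^d$-valued polynomials of degree at most $D$ in everything the learner sees.

**Theorem 6.1 (separation).**

a) *If $\theta=0$, then $\operatorname{Corr}_D^2\le(2D)^Cn^{2/3}/d$ for all $n,d,D\ge1$.*

b) *If $\theta=1$ and $n\ge10d$, then $\operatorname{Corr}_{12}\ge c$.*

Part a) also bounds the prediction error. Write $\rho=\operatorname{Corr}_D$ and $t^2=\mathbb E\|F-y_{\rm aff}\|^2$. Since $\mathbb E\|y_{\rm aff}\|^2\le d$ and $\mathbb E\langle y_{\rm aff},N\rangle=0$,
$$\mathbb E\|F-y^{(0)}\|^2\ge t^2-2\nu\rho\sqrt d\,(t+\sqrt d)+\nu^2d\ge(1-C\rho)\,\nu^2d .$$
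For $n\le d^{3/2-\varepsilon}$ and $D=d^{o(1)}$, the right side is asymptotically the error of the affine approximation.

The proof of a) bounds $\operatorname{Corr}_D^2$ by a sum over graphs on the samples. Each training sample contributes a factor $n$, and each edge a factor $1/d$. After expanding in means and covariances, a graph with $v$ training samples survives only if it has at least $3v/2$ edges. This gives the exponent $3/2$.

The barrier is computational, because a linear number of samples carries enough information.

**Proposition 6.2 (exhaustive search).** *Let $\theta=0$ and $0<\varepsilon<1$. There is $C_\varepsilon$ such that, for $n=\lceil C_\varepsilon d\rceil$ and with probability $1-o(1)$ as $d\to\infty$, every orthogonal pair that fits the sample has mean squared prediction error at most $\varepsilon^2d$.*

## 7 Conclusion

A skip connection attaches a known monomial to each hidden neuron. This makes exact recovery of a residual unit with signed weights a convex problem at the optimal sample size. Once the skip is deleted, low-degree learners need more samples by a factor of at least $d^{1/2-o(1)}$.

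**Limitations and Future Work.** Theorem 6.1 is a lower bound for polynomials and does not cover all efficient algorithms. We do not prove that its exponent is attained. The linear sample bound requires $K=O(1)$; for matrices with i.i.d. Gaussian entries and Gaussian inputs it gives only a polynomial bound. The error in Proposition 5.2 does not vanish as $n$ grows. It would be interesting to find the threshold for a weak skip, $0<\theta\ll1$.

## Appendices

Appendix A proves the recovery results. Appendices B and C prove the two parts of Theorem 6.1. Appendix D proves Proposition 6.2.

## A Exact Recovery

### A.1 Proof of Lemma 4.1

The map $x\mapsto\omega$ is $K$-Lipschitz, so a) follows from Condition 2.2b.

Put $\gamma=K^{-2}$. The covariance of $A\xi/K$ dominates $\gamma^2I$. We may therefore write $Ax=u+\gamma\xi'$, where $\xi'$ is standard Gaussian and independent of $u$. Given $u$, the pairs $\omega_j=(p_j,q_j)$ are independent.

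Let $\lambda(h)$ be the least eigenvalue of the Gram matrix of
$$1,\quad t^+,\quad(-t)^+,\quad(t^+)^2,\quad((-t)^+)^2$$
under $N(h,\gamma^2)$. These functions are linearly independent, so $\lambda$ is continuous with values in $(0,1]$. Put $\beta=\min_{j,k}\mathbb E[\lambda(u_j)\lambda(u_k)]$. Since $\lambda\le1$, also $\mathbb E\lambda(u_j)\ge\beta$.

Conditions 2.2b and 2.2c give $\mathbb Eu_j^2\le\mathbb E(a_j\cdot x)^2\le C$. Thus $|u_j|,|u_k|\le2\sqrt C$ with probability at least $1/2$, and $\beta\ge c$.

We have $\operatorname{Cov}(\omega_j\mid u)\succeq\lambda(u_j)I$. Averaging over $u$ gives $\operatorname{Cov}(\omega)\succeq\beta I$, which is b).

For c), condition on $u$. Let $\tilde\omega_j=\omega_j-\mathbb E[\omega_j\mid u]$, and let $G_{[jk]}$ be the $2\times2$ blocks of $G$. Since $p_jq_j=0$,
$$\omega^\top G\omega+\ell(\omega)=2\sum_{j<k}\tilde\omega_j^\top G_{[jk]}\tilde\omega_k+\sum_jR_j+\text{an affine function of }\omega .$$
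Here $R_j$ is the component of $G_{p_jp_j}p_j^2+G_{q_jq_j}q_j^2$ orthogonal to $1,p_j,q_j$. By conditional independence, all summands on the right are orthogonal. The conditional second moment is therefore at least
$$4\sum_{j<k}\lambda(u_j)\lambda(u_k)\|G_{[jk]}\|_F^2+\sum_j\lambda(u_j)\big(G_{p_jp_j}^2+G_{q_jq_j}^2\big).$$
Its expectation is at least $\beta\|G^\circ\|_F^2$. ∎

All remaining constants in this appendix are polynomial in $K$ and $1/\beta$. If $x$ is centered Gaussian, then so is $u$, and $\Pr(|u_j|,|u_k|\le\gamma)\ge K^{-O(1)}$. Rescaling by $\gamma$ shows that $\lambda=\Omega(\gamma^4)$ on $[-\gamma,\gamma]$. Hence $\beta\ge K^{-O(1)}$, which gives the last claim of Theorem 5.1.

### A.2 Proof of Lemma 4.3

By Lemma 4.1a–b and sub-Gaussian covariance estimation, the empirical covariance of $\omega$ has spectrum in $[c,C]$ with probability at least $1-e^{-cn}$.

The linear map $\omega\mapsto(x,s)$ and its inverse $(x,s)\mapsto(s-x,\,s-x-Ax)$ have norm at most $C$. So the empirical covariance $\hat\Sigma$ of $s$ also has spectrum in $[c,C]$. Thus $P$ exists, and $(PB)\hat\Sigma(PB)^\top=I$ bounds both $PB$ and its inverse. This proves a).

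On this event, take $H$ as in b) and put $G=T^\top HT$. Lemma 4.2 gives
$$\|G\|_*\le C\|H\|_F\le C_0\|G^\circ\|_F,$$
where $C_0$ is deterministic. Also $z^\top Hz=\omega^\top G\omega$.

Let $\mathcal F$ be the deterministic class of functions $f=\omega^\top G\omega$ with $\|G\|_*\le C_0\|G^\circ\|_F$ and $\mathbb Ef^2=1$. By homogeneity and Lemmas 4.1c and 4.2, it suffices to show that $\inf_{\mathcal F}\hat{\mathbb E}|f|\ge c$.

For $f\in\mathcal F$, Lemma 4.1c gives $\|G\|_*\le C$. Write
$$f=\bar\omega^\top G\bar\omega+v\cdot\bar\omega+v_0 .$$
By the spectral decomposition of $G$ and Lemma 4.1a, the first term has $L^4$ norm at most $C$. The affine part then has $L^2$ norm at most $C$, so $\|v\|+|v_0|\le C$ by Lemma 4.1b. Hence $\|f\|_{L^4}\le C$. The Paley–Zygmund inequality gives $\Pr(|f|\ge1/2)\ge c_0$ for a constant $c_0>0$.

Let $\chi(t)=\min(2|t|,1)$, and let $\epsilon_i$ be independent random signs. Symmetrization and contraction give
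$$\mathbb E\sup_{\mathcal F}(\mathbb E-\hat{\mathbb E})\chi(f)\le C\,\mathbb E\Big[\|\hat{\mathbb E}\,\epsilon\bar\omega\bar\omega^\top\|+\|\hat{\mathbb E}\,\epsilon\bar\omega\|+|\hat{\mathbb E}\,\epsilon|\Big]\le C\sqrt{d/n}.$$
The last step uses Bernstein's inequality on a net of the sphere, together with $n\ge d$.

For $n\ge Cd$, the bounded differences inequality now gives $\inf_{\mathcal F}\hat{\mathbb E}\chi(f)\ge c_0/2$ with probability at least $1-e^{-cn}$. Since $|f|\ge\chi(f)/2$, part b) follows. ∎

### A.3 Proof of Theorem 5.1

Work on the event of Lemma 4.3. The matrix $Q_j$ is feasible. Suppose $Q_j+H$ is feasible and $\|Q_j+H\|_*\le\|Q_j\|_*+\eta$, with $\eta\ge0$.

Let $H_1$ be the compression of $H$ to the kernel of $Q_j$, and let $H_0=H-H_1$. Then $H_0$ has rank at most 4, and $\|H_0\|_F\le\|H\|_F$. Moreover,
$$\|Q_j+H\|_*\ge\|Q_j+H_1\|_*-\|H_0\|_*=\|Q_j\|_*+\|H_1\|_*-\|H_0\|_* .$$
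Therefore
$$\|H\|_*\le2\|H_0\|_*+\eta\le4\|H\|_F+\eta.\tag{5}$$
If $\|H\|_F>\eta$, then Lemma 4.3b contradicts $\hat{\mathbb E}|z^\top Hz|=0$. So $\|H\|_F\le\eta$, and taking $\eta=0$ gives uniqueness.

The linear factors of $z^\top Q_jz$ are $p_j$ and $q_j$, up to scale. In step 2, the choice $\ell=p_j$ is admissible and gives $\hat a_j=a_j$.

By (2), the only other candidate is $\ell=q_j/(1+\alpha)$, and it requires $a_j=\alpha e_j$. By Lemma 4.3a, $q_j$ is positive on some sample, so it also requires $\alpha>-1$. This choice gives
$$\hat a_j=-\frac{\alpha}{1+\alpha}\,e_j,\qquad(\hat a_j\cdot x)^++x_j=\frac{s_j}{1+\alpha}.$$
The sign rule selects it exactly when $-1<\alpha<0$.

In every case the recovered hidden vector is a fixed positive diagonal rescaling of $s$. The vectors $s^{(i)}$ span $\mathbb R^d$, so step 3 has a unique solution, and that solution undoes the rescaling. ∎

### A.4 Proof of Proposition 5.2

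Now $z=T(\omega+(\zeta,\zeta))$. Lemma 4.1 holds for the shifted vector. Parts a) and b) follow by independence. Part c) follows by conditioning on $\zeta$, because the shift changes only the affine term. Hence Lemma 4.3 holds with the same proof.

The variable
$$z^\top Q_jz=\frac{\zeta_j|a_j\cdot x|+\zeta_j^2}{1+A_{jj}}$$
has sub-exponential norm at most $C\sigma$. By Bernstein's inequality and a union bound, every $Q_j$ is feasible with probability at least $1-e^{-cn}$. Then (5), with $\eta=0$, applies to $H=\hat Q_j-Q_j$. Lemma 4.3b gives $c\|H\|_F\le\hat{\mathbb E}|z^\top Hz|\le2\tau$. ∎

## B The Lower Bound without the Skip

We may assume $D\le d/2$, since otherwise the claim follows from $\operatorname{Corr}_D\le1$.

### B.1 Reduction to a Sum over Neurons

Call the sample indices $0,\dots,n$ *sites*, and let $u\in\mathbb R^{n+1}$ be standard Gaussian. The *linear features* $\varphi_a(u)$ are $u_0$ at site $0$, and $u_i$ and $\psi(u_i)$ at each site $i\ge1$. Together with $\varphi_\emptyset=1$ they are orthonormal.

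The span of all products $\varphi_a\varphi_{a'}$, with the index $\emptyset$ allowed, has an orthonormal basis consisting of $1$ and the following *features*.

- *Local features.* At site $0$ these are $u_0$ and $(u_0^2-1)/\sqrt2$. At site $i\ge1$ they are four functions, including $u_i$ and $\psi(u_i)$, that complete $1$ to an orthonormal basis of $\operatorname{span}\{1,u_i,|u_i|,u_i^2,u_i|u_i|\}$.
- *Cross features.* These are the products of two linear features at different sites.

Write $\Phi(u)$ for the vector of all features. A feature *touches* the sites on which it depends.

The vectors $g^{(i)}=Ax^{(i)}$ are standard Gaussian and independent of $(A,B)$. Neuron $j$ sees the vector $\gamma_j=(g^{(0)}_j,\dots,g^{(n)}_j)$, and $\gamma_1,\dots,\gamma_d$ are independent copies of $u$. Put $S=\sum_j\Phi(\gamma_j)$.

Given $F$, substitute $x^{(i)}=A^\top g^{(i)}$ and $y^{(i)}=Bh^{(i)}$, and define $\tilde F=\mathbb E_{A,B}[B^\top F]$. This is a polynomial of degree at most $D$ in the formal vectors $g^{(0)},\dots,g^{(n)},h^{(1)},\dots,h^{(n)}$. It is equivariant under simultaneous orthogonal transformations of these vectors.

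We use the first fundamental theorem for $O(d)$: every invariant polynomial in a list of vectors is a polynomial in their inner products (Weyl, 1939). Apply it to $\langle\tilde F,w\rangle$ and take the part linear in the auxiliary vector $w$. This expresses $\tilde F$ as a combination of the listed vectors, with coefficients that are polynomials of degree at most $D$ in their inner products.

At $h^{(i)}=(g^{(i)})^+$, each inner product is an affine function of $S$. Hence
$$\tilde F_j=\sum_a\varphi_a(\gamma_j)\,\pi_a(S),\qquad\deg\pi_a\le D,\tag{6}$$
where the sum includes $a=\emptyset$ and the polynomials $\pi_a$ do not depend on $j$. Exchangeability and Jensen's inequality give
$$\mathbb E\langle F,N\rangle=d\,\mathbb E[\tilde F_1\psi(g_1^{(0)})],\qquad\mathbb E\|F\|^2\ge d\,\mathbb E\tilde F_1^2.\tag{7}$$

### B.2 A Dual Certificate

For small $t$, tilt the law of $u$ by $e^{t\cdot\Phi}/Z(t)$, where $Z(t)=\mathbb Ee^{t\cdot\Phi}$. The features grow at most quadratically, so tilted expectations of polynomially bounded functions are analytic near $t=0$.

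The mean map $\mu(t)=\mathbb E_t\Phi$ vanishes at $0$ and has identity Jacobian there. We may therefore use $\mu$ as a local coordinate.

Let $b_a(\mu)$ be the coefficients of the least-squares regression of $\psi(u_0)$ on all the $\varphi_a$, including the constant, under the tilted law. Expand
$$b_a(\mu)=\sum_\alpha b_{a,\alpha}\,\mu^\alpha .$$
There is no constant term, because $\psi(u_0)$ is orthogonal to every $\varphi_a$ at $t=0$.

For a multiset $\alpha=\{e_1,\dots,e_k\}$ of features, let $U_\alpha$ be the average of $\prod_{r=1}^k\Phi_{e_r}(\gamma_{j_r})$ over distinct $j_1,\dots,j_k\in\{2,\dots,d\}$. If every $\gamma_j$ is tilted independently, then $U_\alpha$ has mean $\mu^\alpha$. Without tilting, the $U_\alpha$ are orthogonal, and for $k\le D$,
$$\mathbb EU_\alpha^2=\frac{\alpha!}{(d-1)\cdots(d-k)}\le(2k/d)^k .$$

**Lemma B.1.** $\displaystyle\operatorname{Corr}_D^2\le\sum_{k=1}^D(2k/d)^k\sum_a\sum_{|\alpha|=k}b_{a,\alpha}^2 .$

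*Proof.* Put $V=\sum_a\sum_{|\alpha|\le D}b_{a,\alpha}\,\varphi_a(\gamma_1)U_\alpha$. Let $b_a^{\le D}$ be the Taylor polynomial of $b_a$ of degree $D$. Then
$$\mathbb E\big[(\psi(g_1^{(0)})-V)\,\varphi_a(\gamma_1)\,e^{t\cdot S}\big]=Z(t)^d\Big(\mathbb E_t[\psi(u_0)\varphi_a]-\sum_{a'}\mathbb E_t[\varphi_a\varphi_{a'}]\,b_{a'}^{\le D}(\mu(t))\Big).$$
By the normal equations of the regression, the right side is $O(\|t\|^{D+1})$.

Differentiating at $t=0$ shows that $\psi(g_1^{(0)})-V$ is orthogonal to every $\tilde F_1$ of the form (6). By (7) and Cauchy–Schwarz, $\operatorname{Corr}_D^2\le\mathbb EV^2$. The terms of $V$ are orthogonal, which gives the bound. ∎

### B.3 Which Coefficients Vanish

**Lemma B.2.** *Suppose $b_{a,\alpha}\ne0$. If $a$ and $\alpha$ together touch $v$ sites of $[n]$, then $3v\le2|\alpha|$.*

*Proof.* We change coordinates once more. Keep the means of the local features, and replace each cross mean $\mu_{aa'}$ by the covariance $\kappa_{aa'}=\mu_{aa'}-\mu_a\mu_{a'}$. In the ring of power series in these coordinates, let $\mathcal I_i$ be the ideal generated by the covariances that touch site $i$. Densities are expanded as formal series whose coefficients are polynomially bounded in $u$, and are integrated term by term.

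*Step 1: splitting off a site.* Suppose all covariances touching $i$ vanish. Take the product of the one-site tilt at $i$ and the tilt of the remaining sites, each with its prescribed coordinates. This product belongs to our family and has the required mean. By local uniqueness it is the tilted law. In particular, the parameters $t_{aa'}$ of the cross features touching $i$ vanish in this situation, so they lie in $\mathcal I_i$.

*Step 2: integrating out a site.* Fix $i\ge1$, and let $\Phi'$ be the features that avoid $i$. The marginal density of the other sites, relative to the Gaussian, is proportional to
$$\exp\big(t'\cdot\Phi'+\Lambda(\eta)\big),\qquad\eta_a=\sum_{a'}t_{aa'}\varphi_{a'}\quad(a\text{ at site }i).$$
Here $\Lambda$ is the log moment generating function of the linear features at $i$ under the local tilt.

By Step 1, $\eta\in\mathcal I_i$. Modulo $\mathcal I_i^3$, the term $\Lambda(\eta)$ is a quadratic polynomial in $\eta$, and hence a combination of $1$ and $\Phi'$. So, modulo $\mathcal I_i^3$, the marginal belongs to the family with site $i$ deleted.

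Its mean is prescribed, and the mean map of that family is invertible. Thus, for any polynomially bounded function $w$ of the other sites,
$$\mathbb E_tw\equiv\mathbb E'w\pmod{\mathcal I_i^3}.\tag{8}$$
Here $\mathbb E'$ refers to the model without site $i$ and with the same remaining coordinates. It depends on no coordinate touching $i$.

Similarly, for $a$ at site $i$, the conditional mean of $\varphi_a$ given the other sites is $\partial_a\Lambda(\eta)$. Modulo $\mathcal I_i^2$, this is affine in the other linear features.

*Step 3: comparing regressions.* Let $b'$ be the regression vector in the model without site $i$, extended by zeros. Put $R=\psi(u_0)-\sum_ab'_a\varphi_a$.

By (8), $\mathbb E_t[R\varphi_a]\in\mathcal I_i^3$ whenever $a$ is not at site $i$, including $a=\emptyset$. Combining this with the last observation of Step 2 gives $\mathbb E_t[R\varphi_a]\in\mathcal I_i^2$ for $a$ at site $i$.

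The nonconstant coordinates of $b-b'$ equal $\Gamma^{-1}\operatorname{Cov}_t(\varphi,R)$, where $\Gamma$ is the covariance matrix of the linear features. Modulo $\mathcal I_i$, both $\Gamma$ and $\Gamma^{-1}$ are block diagonal, with one block for site $i$ and one for the rest. Consequently, for $a\ne\emptyset$,
$$b_a-b'_a\in\mathcal I_i^3\ \text{ if }a\text{ is not at }i,\qquad b_a\in\mathcal I_i^2\ \text{ if }a\text{ is at }i.$$

If $a$ is at a site $i\ge1$, then also $b_a\in\mathcal I_0$. Indeed, when site $0$ splits off, the regression uses only $1$ and $u_0$.

*Step 4: counting.* Take $a\neq\emptyset$ and a monomial of $b_a$ with $r$ covariance factors. Suppose the monomial and $a$ together touch $v$ sites of $[n]$. Each covariance touches two sites.

- If $a$ is at site $0$, Step 3 gives $2r\ge3v$.
- Otherwise it gives $2r\ge3(v-1)+2+1=3v$.

The same inequality holds for $b_\emptyset=\mathbb E_t\psi(u_0)-\sum_{a\ne\emptyset}b_a\mu_a$. For the first term this follows from (8), and for the others from the cases just treated.

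Finally, substituting $\kappa_{aa'}=\mu_{aa'}-\mu_a\mu_{a'}$ preserves the set of touched sites and does not lower the degree. ∎

### B.4 Size of the Coefficients

**Lemma B.3.** *If $|\alpha|=k\ge1$, then $|b_{a,\alpha}|\le(k+1)^{Ck}$.*

*Proof.* Let $J$ consist of site $0$ and the sites touched by $a$ or $\alpha$. Set to zero all means that touch a site outside $J$. By Step 1 above, those sites split off. So we may compute $b_{a,\alpha}$ in the model on $J$, which has $M\le C(k+1)^2$ features.

The features have uniformly bounded sub-exponential norms. For complex $t$ with $\|t\|_\infty\le c/M$, convexity therefore gives $\mathbb Ee^{2|t\cdot\Phi|}\le3/2$, and hence $|Z(t)|\ge1/2$.

If $\|w\|_{L^2}\le C$, then $\mathbb E_tw$ is holomorphic and bounded by a constant on this polydisc. The Schwarz lemma gives
$$|\mathbb E_tw-\mathbb E_0w|\le CM\|t\|_\infty .$$

Take $\delta=c'/M^2$ with $c'$ small. On $\|t\|_\infty\le\delta$, both the Jacobian of $\mu(t)$ and the matrix $(\mathbb E_t[\varphi_a\varphi_{a'}])$ are within $1/2$ of the identity in the $\ell_\infty$ operator norm.

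For $\|\mu\|_\infty\le\delta/2$, the map $t\mapsto\mu+t-\mu(t)$ is then a contraction of this polydisc. Its fixed point is holomorphic in $\mu$, and the normal equations give $|b_a(\mu)|\le C$. Cauchy's estimate yields $|b_{a,\alpha}|\le C(2/\delta)^k$. ∎

### B.5 Proof of Theorem 6.1a

By Lemma B.2, a nonzero coefficient of degree $k$ involves at most $2k/3$ sites of $[n]$. There are at most $(n+1)^{2k/3}$ such sets of sites. Each set, together with site $0$, supports at most $(k+1)^{Ck}$ pairs $(a,\alpha)$. Lemmas B.1 and B.3 give
$$\operatorname{Corr}_D^2\le\sum_{k=1}^D\Big(\frac{(D+1)^Cn^{2/3}}d\Big)^k .$$
If the ratio in parentheses is at most $1/2$, the sum is at most twice that ratio. Otherwise the claim follows from $\operatorname{Corr}_D\le1$. ∎

## C A Polynomial Predictor with the Skip

We prove Theorem 6.1b. Given $(A,B)$, we have
$$L:=\mathbb E[yx^\top]=B(I+A/2),\qquad W:=2L^\top L-\tfrac52I=A+A^\top .$$

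Split $10d$ samples into five batches, each consisting of $d$ pairs $(x,y),(x',y')$. In batch $r$, let $\hat L_r$ be the average of $(y-y')x^\top$. Given $(A,B)$, these are independent unbiased estimates of $L$. Put
$$\hat W=2\hat L_2^\top\hat L_3-\tfrac52I,\qquad\hat W'=2\hat L_4^\top\hat L_5-\tfrac52I,\qquad F=\hat L_1\big[(\hat Wx^{(0)})\odot(\hat W'x^{(0)})\big],$$
where $\odot$ is the entrywise product. The degree of $F$ is 12.

*Norm.* The vectors $y-y'$ and $x$ are sub-Gaussian with absolute constants. For a unit vector $v$, each of $\hat L_rv$ and $\hat L_r^\top v$ is therefore an average of $d$ i.i.d. vectors with mean of norm at most $3/2$ and fourth moment $O(d^2)$. So both averages have bounded fourth moments.

By independence of the batches, every row of $\hat W$ and $\hat W'$ has bounded fourth moment. The same then holds for every coordinate of $\hat Wx^{(0)}$ and $\hat W'x^{(0)}$. Hence $\mathbb E\|F\|^2\le Cd$.

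*Correlation.* We have $\mathbb E[F\mid A,B,x^{(0)}]=L[(Wx^{(0)})\odot(Wx^{(0)})]$. For any vector $w$,
$$\mathbb E_x[\psi(a_j\cdot x)(w\cdot x)^2]=c_\psi(a_j\cdot w)^2,\qquad c_\psi=\sqrt{2/(\pi-2)} .$$
Since $AW=I+A^2$,
$$\mathbb E\langle F,N\rangle=c_\psi\,\mathbb E\sum_{j,k}(I+A/2)_{jk}\big((I+A^2)_{jk}\big)^2 .$$
The part containing $A/2$ is odd in $A$ and has mean zero. The remainder is $c_\psi\sum_j\mathbb E(1+(A^2)_{jj})^2$. It is at least $c_\psi d$ by Jensen's inequality, because $\mathbb E(A^2)_{jj}=1/d$. ∎

## D Exhaustive Search without the Skip

We prove Proposition 6.2. Put $\eta=\varepsilon/12$, and fix an $\eta$-net of $O(d)$ in operator norm with at most $(3/\eta)^{d^2}$ points. Except with probability $ne^{-d/2}$, all sample inputs have norm at most $2\sqrt d$.

Let $f$ be the true unit. Suppose some orthogonal pair fits the sample and has root mean squared error above $\varepsilon\sqrt d$. Rounding both matrices to the net changes the output by at most $2\eta\|x\|$. The rounded unit $f'$ has root mean squared error at least $10\eta\sqrt d$, while its error on each sample is at most $4\eta\sqrt d$.

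Fix a net pair $f'$ with root mean squared error at least $10\eta\sqrt d$. The function $\|f'(x)-f(x)\|$ is 2-Lipschitz. Its variance is thus at most 4, and its mean is at least $8\eta\sqrt d$ for large $d$. By Gaussian concentration, it is at most $4\eta\sqrt d$ with probability at most $e^{-2\eta^2d}$.

A union bound over the net gives probability at most $(3/\eta)^{2d^2}e^{-2\eta^2dn}$. This tends to zero for $C_\varepsilon=2\eta^{-2}\log(3/\eta)$. ∎
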